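\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\DeclareMathOperator{\OT}{OT}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\RR}{R}
\newcommand{\R}{\mathbb R}
\newcommand{\cP}{\mathcal P}
\newcommand{\cR}{\mathcal R}
\newcommand{\cS}{\mathcal S}
\newcommand{\cC}{\mathcal C}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand*\diff{\mathop{}\!\mathrm{d}}

\title{Rényi Regularized Optimal Transport of Vanishing Order:\\
Selection of the Analytic Center and Sharp Rates}
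\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bresch and Stein regularized optimal transport (OT) with $\eps$ times the $\alpha$-Rényi divergence and showed, on compact spaces, that unregularized OT is recovered as $\alpha\searrow0$ with $\eps$ fixed. In this paper, we determine what this limit selects and how fast it is attained. We work on a Polish space with a lower semicontinuous cost that has an integrable majorant. The density of the regularized plan with respect to the product of the marginals always converges in measure to the analytic center of the optimal face. No regularity, uniqueness or strict complementarity is needed. For the Euclidean distance, the plans themselves converge for all marginals if and only if the dimension is one. The error in the value is at most of order $\alpha\ln(1/\alpha)$. Under strict complementarity we compute its coefficient and the next term, and on the real line we give a first-order formula for all marginals. We also classify the joint limits in $\eps$ and $\alpha$.
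\end{abstract}

\section{Introduction}

Optimal transport (OT) asks for the cheapest coupling of two probability measures $\mu$ and $\nu$. Following Cuturi~\cite{C13}, one often adds to the cost $\eps$ times the Kullback--Leibler (KL) divergence from $\mu\otimes\nu$. Bresch and Stein~\cite{BS24} use the Rényi divergence of order $\alpha\in(0,1)$ instead. Their main theorem~\cite[Thm.~2.6]{BS24} treats a metric cost on a compact space and varies one parameter at a time. The limit that has no KL counterpart is $\alpha\searrow0$, in which the regularized value $\OT_{\eps,\alpha}$ tends to $\OT$ although $\eps$ stays fixed. The theorem gives no rate for this limit and does not say which optimal plan is approached.

Rates and selection have been studied extensively when the divergence is fixed and $\eps\to0$. For KL, see Cominetti and San Martín~\cite{CSM94} on finite spaces and Carlier et al.~\cite{CPT23} on $\R^d$. Eckstein and Nutz~\cite{EN24} obtain rates for more general divergences, and Cardoso-Perelló et al.~\cite{CGN26} obtain exact constants for KL and $L^p$ penalties. For the Euclidean distance, the plan selected by KL was identified under assumptions on the marginals by Di Marino and Louet~\cite{DML18} on the line and by Nutz and Zhong~\cite{NZ26} in higher dimensions. Gwóźdź~\cite{G26} showed that KL regularized plans on a Cantor group need not converge. For Tsallis regularization of order $q$, Yoshizawa~\cite{Y26} treats selection on finite spaces with $q$ fixed, and Suguro and Yachimura~\cite{SY26} quantify the limit $q\searrow1$. These results do not cover a vanishing order.

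The closest earlier theory is that of interior point methods. For small $\alpha$, the Rényi penalty resembles a logarithmic barrier of weight $\eps\alpha$. In a finite linear program, the minimizers of the barrier problem converge to the analytic center of the optimal face~\cite[Thm.~I.30]{RTV05}, and on finite spaces our results are a perturbation of this classical fact. Its proof relies on strict complementarity, which is automatic for finite linear programs~\cite{GT56}. Without that property, the conclusion is false already for semidefinite programs~\cite{HKR02}. In OT, strict complementarity can fail for bounded densities on an interval, see Example~\ref{ex:line}.

In this paper, we show that OT selects the analytic center nevertheless. We strengthen \cite[Thm.~2.6]{BS24} in four ways.
\begin{itemize}
\item \emph{Selection.} As $\alpha\searrow0$, the density of the regularized plan with respect to $\mu\otimes\nu$ converges in measure to the analytic center, with no assumption beyond \eqref{eq:cost} below. In place of strict complementarity, we test the marginal constraints with a bounded monotone function of the dual potentials that is adapted to their distribution.
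\item \emph{Rate.} Under strict complementarity and an integrability condition,
\[
\OT_{\eps,\alpha}=\OT+m\,\eps\alpha\ln\frac1{\eps\alpha}+K\eps\alpha+o(\alpha),
\]
where $m$ and $K$ are explicit in terms of the unregularized problem. For absolutely continuous marginals on $\R^d$ and the cost $|x-y|^p$ with $(d,p)\ne(1,1)$, we have $m=1$. For $(d,p)=(1,1)$, we give a first-order formula that is valid for all marginals.
\item \emph{Convergence of the plans.} For the Euclidean distance on $\R^d$, the plans converge for all marginals if and only if $d=1$. In particular, the convergence of plans for $\alpha\searrow0$ stated in \cite[Thm.~2.6]{BS24} holds in general only along subsequences.
\item \emph{Joint limits.} We remove compactness and let both parameters vary. The limiting value depends only on the limits of $\alpha$ and $\eps\alpha$.
\end{itemize}

\noindent\textbf{Outline of the Paper}\quad
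Section~\ref{sec:general} develops the general theory. After deriving optimality conditions and constructing analytic centers, we classify the joint limits in Theorem~\ref{thm:joint}. The main result is Theorem~\ref{thm:main}. Section~\ref{sec:euclid} treats Euclidean costs, and Section~\ref{sec:concl} lists what remains open. A duality lemma is proved in the appendix.

\medskip
\noindent\textbf{Notation}\quad
Throughout, $X$ is a Polish space and $\mu,\nu$ belong to the set $\cP(X)$ of its Borel probability measures. We write $P\coloneqq\mu\otimes\nu$, and $\Pi$ is the set of couplings of $\mu$ and $\nu$. Unless another measure is named, ``a.e.'', $L^p$ and convergence in measure refer to $P$. For $\pi\in\Pi$, let $\rho_\pi$ be the density of the part of $\pi$ that is absolutely continuous with respect to $P$. We call it the \emph{density} of $\pi$, even if $\pi$ has a singular part. We use $\langle h,\pi\rangle\coloneqq\int h\diff\pi$, $(f\oplus g)(x,y)\coloneqq f(x)+g(y)$ and $t_\pm\coloneqq\max(\pm t,0)$, and we set $0\cdot\infty=0$, $1/0=\infty$ and $\ln0=-\infty$.

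\section{Rényi regularized optimal transport on Polish spaces}\label{sec:general}

We assume that the cost $c\colon X\times X\to[0,\infty)$ is lower semicontinuous and that
\begin{equation}\label{eq:cost}
c\le u\oplus v\quad\text{for Borel functions }u,v\colon X\to[0,\infty)\text{ with }u\in L^1(\mu),\ v\in L^1(\nu).
\end{equation}
This includes the costs and marginals of~\cite{BS24}. The set $\Pi$ is weakly compact, $\langle c,\cdot\rangle$ is weakly lower semicontinuous, and Kantorovich duality holds~\cite[Thms.~4.1,~5.10]{V08}:
\[
\OT\coloneqq\min_{\pi\in\Pi}\langle c,\pi\rangle
=\sup\{\langle f,\mu\rangle+\langle g,\nu\rangle: f,g\text{ bounded and Borel},\ f\oplus g\le c\}.
\]
We denote the excess cost by $E(\pi)\coloneqq\langle c,\pi\rangle-\OT$ and put $\Delta\coloneqq E(P)$. A plan is \emph{optimal} if $E(\pi)=0$.

\begin{definition}[Rényi regularized OT \cite{BS24}]
For $\alpha\in(0,1)$ and $\eps>0$, let
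\[
\RR_\alpha(\pi\mid P)\coloneqq\frac1{\alpha-1}\ln\langle\rho_\pi^\alpha,P\rangle,
\qquad
\OT_{\eps,\alpha}\coloneqq\inf_{\pi\in\Pi}\ \langle c,\pi\rangle+\eps\RR_\alpha(\pi\mid P).
\]
A minimizer is called a \emph{regularized plan}.
\end{definition}

It is convenient to write this problem as
\begin{equation}\label{eq:primal}
\OT_{\eps,\alpha}-\OT=\inf_{\pi\in\Pi}\ E(\pi)-\frac\lambda\alpha\ln\langle\rho_\pi^\alpha,P\rangle,
\qquad\text{where }\lambda\coloneqq\frac{\eps\alpha}{1-\alpha}.
\end{equation}

\begin{proposition}[Properties of the Rényi divergence \cite{EH14}]\label{prop:renyi}
Put $\RR_1\coloneqq\KL$. The divergence $\RR_\alpha$ is nondecreasing and continuous in $\alpha\in(0,1]$. It is jointly weakly lower semicontinuous, and it does not increase when one Markov kernel is applied to both arguments. Moreover,
\[
\RR_\alpha(\pi\mid P)\ge\tfrac\alpha2\|\pi-P\|_{\mathrm{TV}}^2,
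\qquad
(1-\alpha)\RR_\alpha(\pi\mid P)=\alpha\RR_{1-\alpha}(P\mid\pi)\qquad(0<\alpha<1).
\]
\end{proposition}

We also use the theorem of Komlós~\cite{K67}: every $L^1$-bounded sequence on a finite measure space has a subsequence whose Cesàro means converge almost everywhere.

\subsection{Dual Potentials and Optimality Conditions}

We call Borel functions $f,g\colon X\to[-\infty,\infty)$ an \emph{admissible pair} if $f\in L^1(\mu)$, $g\in L^1(\nu)$ and $f\oplus g\le c$ everywhere. The \emph{slack} of the pair is $s=c-f\oplus g\ge0$. It satisfies $\langle s,\pi\rangle=\langle c,\pi\rangle-\langle f,\mu\rangle-\langle g,\nu\rangle$ for every $\pi\in\Pi$.

\begin{lemma}[Domination by a slack]\label{lem:dual}
Let $h\ge0$ be Borel and $K\in\R$. Suppose that $\langle h\rho_\pi,P\rangle\le\langle c,\pi\rangle-K$ for all $\pi\in\Pi$. Then some admissible pair satisfies $\langle f,\mu\rangle+\langle g,\nu\rangle\ge K$ and $h\le c-f\oplus g$ a.e.
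\end{lemma}

\begin{proof}
The proof is given in Appendix~\ref{app}.
\end{proof}

For compact spaces, primal-dual relations of the following kind appear in \cite[Thm.~2.5]{BS24} and, for $f$-divergences and allowing singular parts, in~\cite{TS22}.

\begin{proposition}[Optimality conditions]\label{prop:opt}
Regularized plans exist. They all have the same density $\rho$, and $\rho>0$ a.e. Let $\hat\pi$ be one of them and put $I\coloneqq\langle\rho^\alpha,P\rangle\in(0,1]$.
\begin{enumerate}
\item For all $\pi\in\Pi$,
\begin{equation}\label{eq:VI}
\frac\lambda I\langle\rho^{\alpha-1}\rho_\pi,P\rangle\le\lambda+E(\pi)-E(\hat\pi).
\end{equation}
In particular, $E(\hat\pi)\le\lambda$.
\item There is an admissible pair whose slack $s$ satisfies $s=\frac\lambda I\rho^{\alpha-1}$ a.e., and such that the singular part of $\hat\pi$ is concentrated on $\{s=0\}$.
\end{enumerate}
\end{proposition}

\begin{proof}
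Existence follows from compactness and lower semicontinuity. The value in \eqref{eq:primal} is at most $\Delta$, so $I>0$. If two minimizers had different densities, their midpoint would be better, since $t\mapsto t^\alpha$ is strictly concave.
\begin{enumerate}
\item Let $I_t\coloneqq\langle((1-t)\rho+t\rho_\pi)^\alpha,P\rangle$. Comparing $\hat\pi$ with $(1-t)\hat\pi+t\pi$ gives
\[
I_t\le I\exp\Big(\frac{\alpha t}\lambda\big(E(\pi)-E(\hat\pi)\big)\Big).
\]
As $t$ decreases from $1$ to $0$, the integrand of $(I_t-I)/t$ increases from $\rho_\pi^\alpha-\rho^\alpha\in L^1$ to $\alpha(\rho^{\alpha-1}\rho_\pi-\rho^\alpha)$. Monotone convergence yields \eqref{eq:VI}. Taking $\pi=P$ shows that $\rho>0$ a.e., and taking $\pi$ optimal shows that $E(\hat\pi)\le\lambda$.

\item Apply Lemma~\ref{lem:dual} with $h=\frac\lambda I\rho^{\alpha-1}$ and $K=\langle c,\hat\pi\rangle-\lambda$. The resulting slack satisfies
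\[
\lambda=\langle h\rho,P\rangle\le\langle s\rho,P\rangle\le\langle s,\hat\pi\rangle\le\lambda.
\]
Equality holds throughout, which gives both claims.\qedhere
\end{enumerate}
\end{proof}

\begin{remark}[Singular parts]
The divergence does not depend on the singular part of a plan, so strict convexity determines only the density. Our statements hold for every choice of regularized plans.
\end{remark}

\subsection{Analytic Centers of the Optimal Faces}

The primal and dual optimal faces are the convex subsets of $L^1_+$ given by
\begin{align*}
\cR&\coloneqq\{\rho_\pi:\pi\text{ optimal}\},\\
\cS&\coloneqq\{c-f\oplus g:(f,g)\text{ admissible},\ \langle f,\mu\rangle+\langle g,\nu\rangle=\OT\}.
\end{align*}
Lemma~\ref{lem:dual} with $h=0$ shows that $\cS\ne\emptyset$. For $s\in\cS$ and $\pi\in\Pi$ we have
\begin{equation}\label{eq:slack}
\langle s\rho_\pi,P\rangle\le\langle s,\pi\rangle=E(\pi).
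\end{equation}

We say that a sequence in $L^1_+$ is \emph{attracted} by a set $\cC\subset L^1_+$ if it is $L^1$-bounded and every a.e.\ limit of the Cesàro means of a subsequence is bounded above by an element of $\cC$.

\begin{lemma}[Attraction by the faces]\label{lem:attract}\leavevmode
\begin{enumerate}
\item If $\pi_n\in\Pi$ converges weakly to $\pi$ and $\rho_{\pi_n}\to h$ in measure, then $h\le\rho_\pi$.
\item If $E(\pi_n)\to0$, then $(\rho_{\pi_n})$ is attracted by $\cR$.
\item If $h_n\ge0$ and $\langle h_n\rho_\pi,P\rangle\le E(\pi)+\lambda_n$ for all $\pi\in\Pi$, where $\lambda_n\to0$, then $(h_n)$ is attracted by $\cS$.
\end{enumerate}
In particular, each of $\cR$ and $\cS$ attracts all sequences of its own elements.
\end{lemma}

\begin{proof}\leavevmode
\begin{enumerate}
\item By Fatou's lemma, $\langle\varphi h,P\rangle\le\langle\varphi,\pi\rangle$ for all bounded continuous $\varphi\ge0$. Hence $hP\le\pi$.
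\item The map $\pi\mapsto\rho_\pi$ is affine. The Cesàro means of a subsequence of $(\pi_n)$ have a weak cluster point, which is optimal by lower semicontinuity. Now apply the first part.
\item The choice $\pi=P$ gives $L^1$-boundedness. By Fatou's lemma, a limit $h$ of Cesàro means satisfies the hypothesis of Lemma~\ref{lem:dual} with $K=\OT$.\qedhere
\end{enumerate}
\end{proof}

An analytic center is usually defined by maximizing an integral of the logarithm. Here that integral may be $-\infty$ on the whole face, so we use the first-order condition instead. The resulting element is known in mathematical finance as the numéraire of a convex set. The first part of the next lemma is known in that context, see Kardaras~\cite{K10}, and we include a proof for completeness.

\begin{lemma}[Centers and a convergence criterion]\label{lem:center}
Let $\cC\subset L^1_+$ be a nonempty convex set that attracts all sequences of its own elements.
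\begin{enumerate}
\item There is a unique $\bar h\in\cC$ such that, with $A\coloneqq\{\bar h>0\}$, every $h\in\cC$ satisfies
\begin{equation}\label{eq:center}
h=0\ \text{ a.e.\ on }A^c,\qquad\int_A\frac h{\bar h}\diff P\le P(A).
\end{equation}
\item Let $h_n>0$ be a sequence attracted by $\cC$, and let $w_n\ge0$ tend to $1$ in measure on $A$. Then $h_n\to0$ in measure on $A^c$, and
\[
\liminf_{n\to\infty}\int_Aw_n\frac{\bar h}{h_n}\diff P\ge P(A).
\]
If these integrals converge to $P(A)$, then $h_n\to\bar h$ in measure.
\end{enumerate}
\end{lemma}

\begin{proof}\leavevmode
\begin{enumerate}
\item The set $\cC$ is $L^1$-bounded. For $\delta>0$, the functions $\ln(\delta+h)$ with $h\in\cC$ are therefore uniformly integrable. Applying Komlós' theorem to a maximizing sequence, we see that the concave increasing functional $\langle\ln(\delta+h),P\rangle$ has a maximizer $h_\delta\in\cC$. Differentiating towards $h\in\cC$ gives
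\[
\int\frac h{\delta+h_\delta}\diff P\le\int\frac{h_\delta}{\delta+h_\delta}\diff P\le P(h_\delta>0).
\]
Choose $\delta_k\to0$ such that the Cesàro means of $h_{\delta_k}$ converge a.e., and let $\bar h\in\cC$ dominate their limit. By the convexity of $t\mapsto1/t$ and Fatou's lemma,
\[
\int_{\{h>0\}}\frac h{\bar h}\diff P\le\sup_{\delta>0}P(h_\delta>0)\qquad\text{for all }h\in\cC.
\]
Since the left side is finite, every element of $\cC$ vanishes on $A^c$. The right side is then at most $P(A)$, which proves \eqref{eq:center}. Two such elements have the same set $A$, and their ratio $t$ satisfies $\int_A(t+1/t)\diff P\le2P(A)$. Hence they coincide.

\item Every subsequence of $(h_n)$ has a further subsequence whose Cesàro means converge a.e.\ to a function below some $h\in\cC$. Along it, concavity and bounded convergence give $\int_{A^c}\min(h_n,1)\diff P\to0$ for the averaged integrals. In the same way, the averages of $\int_Ah_n/(h_n+\bar h)\diff P$ have upper limit at most $\int_Ah/(h+\bar h)\diff P$, which is at most $P(A)/2$ by Jensen's inequality and \eqref{eq:center}. Starting from subsequences that realize the upper limits, we conclude that $h_n\to0$ in measure on $A^c$ and
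\[
\limsup_{n\to\infty}\int_A\frac1{1+\bar h/h_n}\diff P\le\frac{P(A)}2.
\]
Replacing $\bar h/h_n$ by $Y_n\coloneqq w_n\bar h/h_n$ changes the integrand by at most $\min(|w_n-1|,1)$, so the bound persists. The identity
\[
y-1=\frac{(y-1)^2}{1+y}+4\Big(\frac12-\frac1{1+y}\Big)
\]
now gives
\[
\int_AY_n\diff P-P(A)\ge\int_A\frac{(Y_n-1)^2}{1+Y_n}\diff P-o(1).
\]
Both remaining claims follow.\qedhere
\end{enumerate}
\end{proof}

\begin{definition}[Analytic centers]
The \emph{analytic centers} $\bar\rho\in\cR$ and $\bar s\in\cS$ are the elements given by Lemma~\ref{lem:center}. An optimal plan with density $\bar\rho$ is called \emph{central}. Put
\[
Z\coloneqq\{\bar\rho>0\},\qquad N\coloneqq\{\bar s>0\},\qquad m\coloneqq P(N).
\]
By \eqref{eq:slack}, $P(Z\cap N)=0$. The problem is \emph{strictly complementary} if $P(Z)+P(N)=1$.
\end{definition}

By Jensen's inequality, $\bar\rho$ maximizes $\int_Z\ln r\diff P$ over $r\in\cR$, and $\bar s$ maximizes $\int_N\ln s\diff P$ over $s\in\cS$. Both maxima lie in $[-\infty,\infty)$. By \eqref{eq:center}, the center $\bar\rho$ is also \emph{maximal}: if $r\in\cR$ and $r\ge\bar\rho$, then $r=\bar\rho$.

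\subsection{Interpolation in Both Parameters}

Let $J_\alpha(\pi)\coloneqq\RR_\alpha(\pi\mid P)/\alpha$ for $\alpha\in(0,1]$, and let $J_0(\pi)\coloneqq\KL(P\mid\pi)=-\langle\ln\rho_\pi,P\rangle$.

\begin{theorem}[Joint convergence in $\eps$ and $\alpha$]\label{thm:joint}
If $\lambda\le\Delta$, then
\begin{equation}\label{eq:universal}
\OT_{\eps,\alpha}-\OT\le\lambda\Big(1+\ln\frac\Delta\lambda\Big),
\end{equation}
with equality for the metric $c=\one_{x\ne y}$ and atomless $\mu=\nu$.

Let $\alpha_n\to\alpha_*\in[0,1]$ and $\eps_n\alpha_n\to\eta\in[0,\infty]$, and let $\pi_n$ be corresponding regularized plans.
\begin{enumerate}
\item Let $\eta=0$, and assume that $c$ is continuous if $\alpha_*=1$. Then $\OT_{\eps_n,\alpha_n}\to\OT$, and all weak cluster points of $(\pi_n)$ are optimal. If $0<\alpha_*<1$, then $\rho_{\pi_n}$ converges in measure to the unique maximizer of $\langle r^{\alpha_*},P\rangle$ over $r\in\cR$.
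\item If $0<\eta<\infty$, then $\OT_{\eps_n,\alpha_n}\to\min_{\pi\in\Pi}\langle c,\pi\rangle+\eta J_{\alpha_*}(\pi)$, and all weak cluster points of $(\pi_n)$ attain this minimum.
\item If $\eta=\infty$, then $\OT_{\eps_n,\alpha_n}\to\langle c,P\rangle$ and $\pi_n\to P$ in total variation.
\end{enumerate}
In particular, if $c$ is continuous and $\Delta>0$, then for arbitrary parameter sequences, $\OT_{\eps_n,\alpha_n}\to\OT$ holds if and only if $\eps_n\alpha_n\to0$.
\end{theorem}

\begin{proof}
Let $\pi_0$ be optimal and $t=\lambda/\Delta$. The plan $(1-t)\pi_0+tP$ has excess cost $\lambda$ and density at least $t$. Inserting it into \eqref{eq:primal} proves \eqref{eq:universal}. In the stated example, $\Delta=1$ and $E(\pi)\ge\langle\rho_\pi,P\rangle\ge\langle\rho_\pi^\alpha,P\rangle^{1/\alpha}$. Hence \eqref{eq:primal} is at least $\min_{t>0}(t-\lambda\ln t)=\lambda(1-\ln\lambda)$.
\begin{enumerate}
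\item If $\alpha_*<1$, then $\lambda_n\to0$, and the values converge by \eqref{eq:universal}, or trivially if $\Delta=0$. If $\alpha_*=1$, then $\eps_n\to0$, and we use the block approximation of~\cite{CDPS17}. Partition $X$ into finitely many Borel sets, one of $(\mu+\nu)$-mass below $\delta$ and the others of diameter below $\delta$. On each product of two cells, replace $\pi_0$ by the multiple of $P$ with the same mass. These couplings have finite KL divergence from $P$ and converge weakly to $\pi_0$ as $\delta\to0$. Their costs converge, because $c$ is continuous and, by \eqref{eq:cost}, uniformly integrable over $\Pi$. Since $\RR_\alpha\le\KL$, the values converge. In both cases $E(\pi_n)\to0$, so cluster points are optimal.

Let $0<\alpha_*<1$. The functional $M(\pi)\coloneqq\langle\rho_\pi^{\alpha_*},P\rangle$ is weakly upper semicontinuous. It therefore has a maximizer $\pi_*$ among the optimal plans, whose density is unique by strict concavity. Comparison in \eqref{eq:primal} gives $\langle\rho_{\pi_n}^{\alpha_n},P\rangle\ge\langle\rho_{\pi_*}^{\alpha_n},P\rangle$. As $\sup_{t\ge0}|t^{\alpha_n}-t^{\alpha_*}|/(1+t)\to0$, it follows that $\liminf M(\pi_n)\ge M(\pi_*)$. Upper semicontinuity gives $\limsup M(\frac{\pi_n+\pi_*}2)\le M(\pi_*)$. Hence
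\[
\Big(\frac{\rho_{\pi_n}+\rho_{\pi_*}}2\Big)^{\alpha_*}-\frac{\rho_{\pi_n}^{\alpha_*}+\rho_{\pi_*}^{\alpha_*}}2\to0\quad\text{in }L^1.
\]
Strict concavity and the $L^1$ bound on the densities give convergence in measure.

\item By Proposition~\ref{prop:renyi}, $J_\alpha(\pi)=\RR_{1-\alpha}(P\mid\pi)/(1-\alpha)$ for $\alpha<1$. Thus $\alpha\mapsto J_\alpha(\pi)$ is continuous on $[0,1]$, which gives the upper bound on the values. Suppose that $\pi_n\to\pi$ weakly along a subsequence. If $\alpha_*>0$, then $\liminf\RR_{\alpha_n}(\pi_n\mid P)\ge\RR_\beta(\pi\mid P)$ for $0<\beta<\alpha_*$, and we let $\beta\nearrow\alpha_*$. If $\alpha_*=0$, we argue in the same way with $\RR_{1-\alpha_n}(P\mid\pi_n)$. In both cases $\liminf J_{\alpha_n}(\pi_n)\ge J_{\alpha_*}(\pi)$, and the claims follow.

\item We have $\frac12\eps_n\alpha_n\|\pi_n-P\|_{\mathrm{TV}}^2\le\Delta$ and $\langle c,\pi_n\rangle\le\OT_{\eps_n,\alpha_n}\le\langle c,P\rangle$. Lower semicontinuity of the cost completes the argument.
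\end{enumerate}
If $\Delta>0$, the limits in the last two cases exceed $\OT$, since $J_{\alpha_*}$ vanishes only at $P$. The final claim follows by passing to subsequences.
\end{proof}

\subsection{Selection and Rates for Vanishing Order}

We come to the main result. Its conditions on the parameters all hold, with $\theta=0$, when $\eps$ is fixed and $\alpha_n\searrow0$.

\begin{theorem}[The limit $\alpha\searrow0$]\label{thm:main}
Let $\alpha_n\to0$ and $\lambda_n=\eps_n\alpha_n/(1-\alpha_n)\to0$. Let $\pi_n$ be regularized plans, with densities $\rho_n$ and slacks $s_n$ as in Proposition~\ref{prop:opt}. Put $W_n\coloneqq\OT_{\eps_n,\alpha_n}-\OT$ and $\ell_n\coloneqq\ln(1/\lambda_n)$.
\begin{enumerate}
\item We have $\rho_n\to\bar\rho$ in measure, and every weak cluster point of $(\pi_n)$ is central. If $\langle\bar\rho,P\rangle=1$, then $\pi_n\to\bar\rho P$ in total variation. This is the case whenever $\mu$ or $\nu$ is purely atomic.

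\item If $\alpha_n\ell_n\to0$, then the lower and upper limits of $W_n/(\lambda_n\ell_n)$ and of $E(\pi_n)/\lambda_n$ lie in the interval $[m,1-P(Z)]$. Under strict complementarity, both sequences thus converge to $m$.

\item Under strict complementarity, if $\alpha_n\ell_n\to\theta\in[0,\infty)$, then $s_n\to\bar s$ in measure and
\[
\frac{E(\pi_n)}{\lambda_n}\to\frac{me^{-\theta}}{1-m+me^{-\theta}},
\qquad
\frac{W_n}{\eps_n}\to-\ln(1-m+me^{-\theta}).
\]

\item Under strict complementarity, if $\alpha_n\ell_n^2\to0$, then
\begin{equation}\label{eq:expansion}
\frac{W_n}{\lambda_n}-m\ell_n\to m+\int_N\ln\bar s\diff P-\int_Z\ln\bar\rho\diff P,
\end{equation}
provided that at least one of the two integrals is finite.
\end{enumerate}
\end{theorem}

\begin{proof}
We may assume that $\alpha_n\le\frac12$ and $\ell_n\ge1$. Let $\bar\pi$ be a central plan and $I_n\coloneqq\langle\rho_n^{\alpha_n},P\rangle\le1$. From \eqref{eq:VI} with $\pi=\bar\pi$ and from \eqref{eq:slack} we obtain
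\begin{equation}\label{eq:AB}
\begin{aligned}
A_n&\coloneqq\int_Z\rho_n^{\alpha_n}\frac{\bar\rho}{\rho_n}\diff P\le I_n\Big(1-\frac{E(\pi_n)}{\lambda_n}\Big),\\
B_n&\coloneqq\int_N\rho_n^{\alpha_n}\frac{\bar s}{s_n}\diff P=\frac{I_n}{\lambda_n}\langle\bar s\rho_n,P\rangle\le I_n\frac{E(\pi_n)}{\lambda_n}.
\end{aligned}
\end{equation}
Together with \eqref{eq:VI} for $\pi=P$, this shows that the following four sequences are $L^1$-bounded:
\begin{equation}\label{eq:four}
\text{(a) }\ \rho_n,\qquad
\text{(b) }\ \rho_n^{\alpha_n-1}\bar\rho,\qquad
\text{(c) }\ \bar s\rho_n/\lambda_n,\qquad
\text{(d) }\ \lambda_n\rho_n^{\alpha_n-1}.
\end{equation}
By (a), the sequence $\rho_n^{\alpha_n}$ is $L^2$-bounded and hence uniformly integrable. By (a) and (b), $\ln\rho_n$ is bounded in measure on $Z$, so $\rho_n^{\alpha_n}\to1$ in measure on $Z$. By Proposition~\ref{prop:opt} and Lemma~\ref{lem:attract}, $(\rho_n)$ is attracted by $\cR$ and $(s_n)$ is attracted by $\cS$.

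\begin{enumerate}
\item Lemma~\ref{lem:center} gives $\rho_n\to0$ in measure on $Z^c$. Choose $L_n\to\infty$ so slowly that
\begin{equation}\label{eq:slow}
L_n^2\rho_n\to0\quad\text{in measure on }Z^c.
\end{equation}
Write $s_n=c-f_n\oplus g_n$ and $\bar s=c-\bar f\oplus\bar g$ with admissible pairs, and define
\[
a_n\coloneqq\frac{I_n}{\lambda_n}(\bar f-f_n),\qquad b_n\coloneqq\frac{I_n}{\lambda_n}(g_n-\bar g).
\]
The four potentials are finite on a product set that carries every coupling, and we work on that set. There,
\begin{equation}\label{eq:ab}
a_n(x)-b_n(y)=\frac{I_n}{\lambda_n}\big(s_n(x,y)-\bar s(x,y)\big).
\end{equation}
On $Z$, the right side equals $\rho_n^{\alpha_n-1}$ a.e. Set
\[
U_n\coloneqq\{t\in\R:\mu(|a_n-t|\le L_n)\ge1/L_n\},\qquad
\Phi_n(x,y)\coloneqq\int_{b_n(y)}^{a_n(x)}\one_{U_n}(t)\diff t.
\]
Since $\int\mu(|a_n-t|\le L_n)\diff t=2L_n$, the set $U_n$ has Lebesgue measure at most $2L_n^2$. Thus $\Phi_n$ is a bounded function of $x$ minus a bounded function of $y$, and
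\begin{equation}\label{eq:test}
\langle\Phi_n,\bar\pi\rangle=\langle\Phi_n,\pi_n\rangle.
\end{equation}

\emph{The right side of \eqref{eq:test}.} As $s_n,\bar s\ge0$, equation \eqref{eq:ab} gives $\Phi_n\le\min(I_ns_n/\lambda_n,\,2L_n^2)$. The singular part of $\pi_n$ is concentrated on $\{s_n=0\}$. Therefore
\[
\langle\Phi_n,\pi_n\rangle\le\int\min(\rho_n^{\alpha_n},\,2L_n^2\rho_n)\diff P\le P(Z)+o(1),
\]
where the last step uses \eqref{eq:slow} and uniform integrability.

\emph{The left side of \eqref{eq:test}.} Let $D_n\coloneqq\{(x,y):0\le a_n(x)-b_n(y)\le L_n\}$ and
\[
G_n\coloneqq\big\{(x,y)\in D_n:\mu(\{x':(x',y)\in D_n\})\ge1/L_n\big\}.
\]
We have $P(Z\setminus D_n)\to0$ by (b), and $P(D_n\setminus G_n)\le1/L_n$ by Fubini's theorem. If $(x,y)\in G_n$, then $a_n$ takes values in $[b_n(y),b_n(y)+L_n]$ on a set of $\mu$-measure at least $1/L_n$. This whole interval is then contained in $U_n$, so $\Phi_n(x,y)=a_n(x)-b_n(y)$. Moreover, $\bar s=0$ holds $\bar\pi$-a.e., so $\Phi_n\ge0$ holds $\bar\pi$-a.e.\ by \eqref{eq:ab}. Consequently,
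\[
\langle\Phi_n,\bar\pi\rangle\ge\int_Zw_n\frac{\bar\rho}{\rho_n}\diff P,
\qquad\text{where }w_n\coloneqq\one_{G_n}\rho_n^{\alpha_n}\to1\text{ in measure on }Z.
\]

The two estimates and Lemma~\ref{lem:center} yield $\rho_n\to\bar\rho$ in measure. A cluster point $\pi$ is optimal and satisfies $\rho_\pi\ge\bar\rho$ by Lemma~\ref{lem:attract}. It is central because $\bar\rho$ is maximal. If $\langle\bar\rho,P\rangle=1$, then
\[
\|\pi_n-\bar\rho P\|_{\mathrm{TV}}=2\langle(\bar\rho-\rho_n)_+,P\rangle\to0.
\]
If one marginal is purely atomic, every coupling is absolutely continuous with respect to $P$, so $\langle\bar\rho,P\rangle=1$.

\item Write $\rho_n=\lambda_n^{\kappa_n}$, that is, $\kappa_n\coloneqq-\ln\rho_n/\ell_n$. By (a) and (d), both $(\kappa_n)_-$ and $(\kappa_n-1)_+$ tend to $0$ in $L^2$. Using also (b) and (c), we get
\begin{equation}\label{eq:kappa}
\kappa_n\to0\ \text{ on }Z,\qquad\kappa_n\to1\ \text{ on }N,\qquad\text{in measure.}
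\end{equation}
Jensen's inequality, $\ln I_n\le I_n-1$ and $e^z-1-z\le\frac12z^2\max(1,e^z)$ give
\[
0\le\frac{\ln I_n}{\alpha_n}-\langle\ln\rho_n,P\rangle
\le\frac{\alpha_n}2\int(\ln\rho_n)^2\max(1,\rho_n^{1/2})\diff P=O(\alpha_n\ell_n^2).
\]
Here we used the $L^2$ bound on $\kappa_n$ where $\rho_n\le1$, and (a) where $\rho_n>1$. By \eqref{eq:primal},
\begin{equation}\label{eq:W}
\frac{W_n}{\lambda_n}=\frac{E(\pi_n)}{\lambda_n}-\langle\ln\rho_n,P\rangle+O(\alpha_n\ell_n^2).
\end{equation}

Now assume that $\alpha_n\ell_n\to0$. Then
\begin{equation}\label{eq:Wkappa}
\frac{W_n}{\lambda_n\ell_n}=\langle\kappa_n,P\rangle+o(1),
\end{equation}
and the claim on $W_n$ follows from the properties of $\kappa_n$. Furthermore, $\rho_n^{\alpha_n}=e^{-\alpha_n\ell_n\kappa_n}\to1$ in measure, so $I_n\to1$. Lemma~\ref{lem:center} gives $\liminf A_n\ge P(Z)$ and $\liminf B_n\ge m$. The claim on $E(\pi_n)$ follows from \eqref{eq:AB}.

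\item By \eqref{eq:kappa}, $\rho_n^{\alpha_n}\to\one_Z+e^{-\theta}\one_N$ in measure, so $I_n\to1-m+me^{-\theta}$. Apply Lemma~\ref{lem:center} with the weights $\rho_n^{\alpha_n}$ on $Z$ and $e^\theta\rho_n^{\alpha_n}$ on $N$. It gives $\liminf A_n\ge1-m$ and $\liminf B_n\ge me^{-\theta}$. Since $A_n+B_n\le I_n$, both sequences converge to these bounds. Thus $s_n\to\bar s$ by the same lemma, and \eqref{eq:AB} determines the limit of $E(\pi_n)/\lambda_n$. Finally,
\[
\frac{W_n}{\eps_n}=\frac{E(\pi_n)}{\eps_n}-\frac{\ln I_n}{1-\alpha_n},
\qquad\frac{E(\pi_n)}{\eps_n}\le\frac{\alpha_n}{1-\alpha_n}\to0.
\]

\item By \eqref{eq:W} and the previous part with $\theta=0$,
\[
\frac{W_n}{\lambda_n}-m\ell_n=m+\int_N\ln\frac{\lambda_n}{\rho_n}\diff P-\int_Z\ln\rho_n\diff P+o(1).
\]
Since $\lambda_n/\rho_n=s_nI_n\rho_n^{-\alpha_n}$, the two integrands converge in measure to $\ln\bar s$ and $\ln\bar\rho$. Their positive parts are uniformly integrable by (d) and (a), in view of
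\[
(1-\alpha_n)\ln(\lambda_n/\rho_n)=\ln(\lambda_n\rho_n^{\alpha_n-1})+\alpha_n\ell_n.
\]
If a limit function has integral $-\infty$, the corresponding integrals thus tend to $-\infty$ by Fatou's lemma. If it is integrable, then the negative parts are uniformly integrable as well, by (c) on $N$ and by (b) on $Z$. In either case the integrals converge to the integral of the limit.\qedhere
\end{enumerate}
\end{proof}

\section{Euclidean costs}\label{sec:euclid}

We now make the rate explicit for powers of the Euclidean distance and decide in which dimensions the whole plan converges. We use the standard count of four-cycles. For a Borel set $A\subset X\times X$ with sections $A_x$ and $A^y$, two applications of the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:cycles}
\begin{aligned}
&(P\otimes P)\big(\{(x,y,x',y'):\{x,x'\}\times\{y,y'\}\subset A\}\big)\\
&\qquad=\iint\nu(A_x\cap A_{x'})^2\diff\mu(x)\diff\mu(x')
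\ge\Big(\int\mu(A^y)^2\diff\nu(y)\Big)^2\ge P(A)^4.
\end{aligned}
\end{equation}

\subsection{Absolutely Continuous Marginals}

\begin{corollary}[A dimension-free leading term]\label{cor:ac}
Let $c(x,y)=|x-y|^p$ on $\R^d$, where $p\ge1$ and $(d,p)\ne(1,1)$. Let $\mu,\nu$ be absolutely continuous with finite $p$-th moments, and fix $\eps>0$. Then $m=1$, and as $\alpha\searrow0$,
\[
\OT_{\eps,\alpha}-\OT\sim\eps\alpha\ln\frac1\alpha .
\]
If the densities are bounded with compact support and $p$ is rational, then $\ln\bar s\in L^1$ and
\[
\OT_{\eps,\alpha}=\OT+\eps\alpha\ln\frac1{\eps\alpha}+\eps\alpha\big(1+\langle\ln\bar s,P\rangle\big)+o(\alpha).
\]
\end{corollary}

\begin{proof}
Let $\chi\coloneqq c(x,y)+c(x',y')-c(x,y')-c(x',y)$. Almost everywhere, this expression is unchanged when $c$ is replaced by a slack. So \eqref{eq:cycles} gives
\begin{equation}\label{eq:sublevel}
P(\bar s\le t)^4\le(P\otimes P)(|\chi|\le2t),\qquad t\ge0.
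\end{equation}
If $d=1$ and $p>1$, strict convexity implies $\chi\ne0$ whenever $x\ne x'$ and $y\ne y'$. If $d\ge2$, then $\chi$ is real analytic and not identically zero on the open set where $\{x,x'\}\cap\{y,y'\}=\emptyset$. That set is connected and has full measure. In both cases $\{\chi=0\}$ is Lebesgue-null, so \eqref{eq:sublevel} gives $m=1$. In particular, strict complementarity holds.

For rational $p$, the function $\chi$ is continuous and semialgebraic. On a closed ball, Łojasiewicz's inequality~\cite[Cor.~2.6.7]{BCR98} bounds $|\chi|$ from below by a positive multiple of a power of the distance to its zero set. The $r$-neighborhood of a bounded semialgebraic null set has volume $O(r)$~\cite{YC04}. For bounded densities with compact support, \eqref{eq:sublevel} therefore gives $P(\bar s\le t)=O(t^\beta)$ for some $\beta>0$, and hence $\ln\bar s\in L^1$. Both formulas follow from Theorem~\ref{thm:main} and $\lambda=\eps\alpha+O(\alpha^2)$.
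\end{proof}

\subsection{The Distance Cost on the Line}

Let $X=\R$ and $c(x,y)=|x-y|$, and let $\mu,\nu$ have finite first moments. Put $H(z)\coloneqq\mu((-\infty,z])-\nu((-\infty,z])$. We define $t_\lambda(x,x)\coloneqq1$, and for $x\ne y$ we let $t_\lambda(x,y)$ be the largest $t\in[0,1]$ such that
\[
\int_x^y(t-H_+(z))_+\diff z\le\lambda\quad\text{if }x<y,
\qquad
\int_y^x(t-H_-(z))_+\diff z\le\lambda\quad\text{if }y<x.
\]
Note that $t_\lambda\ge\min(1,\lambda/|x-y|)$.

\begin{theorem}[Arbitrary marginals on the line]\label{thm:line}
In the setting of Theorem~\ref{thm:main}, the following holds.
\begin{enumerate}
\item There is exactly one central plan, and its singular part is concentrated on the diagonal. The plans $\pi_n$ converge weakly to it.
\item If $\alpha_n\ell_n\to0$, then
\[
W_n=\lambda_n\int\ln\frac1{t_{\lambda_n}}\diff P+o(\lambda_n\ell_n).
\]
\end{enumerate}
\end{theorem}

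\begin{proof}\leavevmode
\begin{enumerate}
\item Take a central plan and $z\in\R$, and let $\gamma$ be the restriction of its singular part to $\{x\le z<y\}$. Suppose that $\gamma\ne0$. Replace $\gamma$ by the product of its marginals divided by its mass. This preserves the marginals, and it preserves the cost because $c=y-x$ on that set. The new measure is absolutely continuous with respect to $P$, which contradicts the maximality of $\bar\rho$. The set $\{y\le z<x\}$ is treated in the same way. Letting $z$ run through the rationals, we see that the singular part lies on the diagonal. It is then determined by $\mu$ and $\bar\rho$. Convergence follows from Theorem~\ref{thm:main}.

\item For a nonnegative measure $\gamma$ whose marginals are dominated by $\mu$ and $\nu$, let
\[
T_\gamma^+(z)\coloneqq\gamma(x\le z<y),\qquad T_\gamma^-(z)\coloneqq\gamma(y\le z<x).
\]
Then $\langle c,\gamma\rangle=\int(T^+_\gamma+T^-_\gamma)\diff z$, and $T_\gamma^+-T_\gamma^-$ is the difference of the distribution functions of the marginals of $\gamma$. Recall that the OT cost between two measures of equal mass on the line is the $L^1(\R)$ distance of their distribution functions~\cite[Prop.~2.17]{S15}.

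\emph{Upper bound.} Complete $\gamma\coloneqq t_\lambda P$ to a plan $\pi\in\Pi$ by coupling the remaining marginals optimally. Then
\[
E(\pi)=\int\big(T_\gamma^++T_\gamma^-+|H-T_\gamma^++T_\gamma^-|-|H|\big)\diff z
\le2\sum_\pm\int(T_\gamma^\pm-H_\pm)_+\diff z.
\]
We have $(T^+_\gamma(z)-H_+(z))_+\le\int_{\{x\le z<y\}}(t_\lambda-H_+(z))_+\diff P$, and similarly for $T^-_\gamma$. Fubini's theorem and the definition of $t_\lambda$ give
\begin{equation}\label{eq:competitor}
E(\pi)\le2\lambda,\qquad\rho_\pi\ge t_\lambda.
\end{equation}
By \eqref{eq:primal} and Jensen's inequality, $W_n\le2\lambda_n+\lambda_n\langle\ln(1/t_{\lambda_n}),P\rangle$.

\emph{Lower bound.} We write $\lambda=\lambda_n$. Since $T_{\pi_n}^+-T_{\pi_n}^-=H$, we have $E(\pi_n)=2\int(T^+_{\pi_n}-H_+)\diff z$ with a nonnegative integrand. For $x<y$, let $Q(x,y)\coloneqq(-\infty,x]\times[y,\infty)$. Then $T^+_{\pi_n}\ge\pi_n(Q(x,y))$ on $[x,y)$, so $E(\pi_n)\le\lambda$ implies
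\[
\pi_n(Q(x,y))\le t_\lambda(x,y).
\]
Fix $\delta>0$ and an integer $j\ge0$, and consider
\[
A\coloneqq\{x<y,\ \rho_n>\lambda^{-\delta}t_\lambda,\ e^{-j-1}<t_\lambda\le e^{-j}\}.
\]
By symmetry, at least a quarter of the measure in \eqref{eq:cycles} comes from quadruples with $x'\le x$ and $y'\ge y$. If $P(A)>0$, there is thus a point $(x,y)\in A$ with $P(A\cap Q(x,y))\ge P(A)^3/4$. At this point,
\[
e^{-j}\ge t_\lambda(x,y)\ge\pi_n(Q(x,y))\ge\lambda^{-\delta}e^{-j-1}P(A)^3/4.
\]
Hence $P(A)\le(4e\lambda^\delta)^{1/3}$. Summing over $j\le2\ell_n$ gives a total of $o(1)$. The pairs not covered by these values of $j$ satisfy $t_\lambda\le\lambda^2$, hence $|x-y|\ge1/\lambda$, so their measure is also $o(1)$. The region $y<x$ is symmetric, and on the diagonal we use Markov's inequality. We conclude that $P(\rho_n>\lambda^{-\delta}t_\lambda)\to0$.

With $\tilde\kappa_n\coloneqq\ln(1/t_{\lambda_n})/\ell_n$, this says that $(\tilde\kappa_n-\kappa_n)_+\to0$ in measure. The convergence holds in $L^1$ as well, because $0\le\tilde\kappa_n\le1+(\ln|x-y|)_+$ and $(\kappa_n)_-\to0$ in $L^2$. The lower bound now follows from \eqref{eq:Wkappa}.\qedhere
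\end{enumerate}
\end{proof}

\begin{example}[Failure of strict complementarity]\label{ex:line}
Let $k\ge1$. On $[-1,1]$, take $H(z)=|z|^k(1-z^2)/(2k+4)$, and let $\nu$ and $\mu$ have the densities $\frac12$ and $\frac12+H'$. Fix $x,y\in(-1,1)\setminus\{0\}$. As $\lambda\to0$, the value $t_\lambda(x,y)$ is of order $\lambda$ if $x>y$, of order $\lambda^{k/(k+1)}$ if $x<0<y$, and of order $1$ otherwise. For fixed $\eps$, Theorem~\ref{thm:line} and dominated convergence give
\[
\lim_{\alpha\searrow0}\frac{\OT_{\eps,\alpha}-\OT}{\eps\alpha\ln(1/\alpha)}=P(x>y)+\frac k{4(k+1)}.
\]
Optimal plans move no mass to the left or across $0$, so $1-P(Z)\ge P(x>y)+\frac14$. By \eqref{eq:slack} and \eqref{eq:competitor}, $\langle\bar st_\lambda,P\rangle\le2\lambda$, which forces $m\le P(x>y)$. The coefficient therefore lies strictly inside the interval of Theorem~\ref{thm:main}, and it depends on the order of the zero of $H$.
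\end{example}

\subsection{The Distance Cost in the Plane}

In the plane, the densities still converge, but the plans may oscillate. As in the entropic example of Gwóźdź~\cite{G26}, the cause is an alternation of scales. Here the cost is the Euclidean distance, and the scales come from the marginals.

\begin{theorem}[Oscillating plans]\label{thm:plane}
Let $X=[-1,2]\times[0,1]$ and $c(x,y)=|x-y|$, and fix $\eps>0$. For $\tau\in\cP([0,1])$, consider the marginals
\[
\mu=\tfrac12(\delta_{-1}+\delta_0)\otimes\tau,\qquad\nu=\tfrac12(\delta_1+\delta_2)\otimes\tau.
\]
For all $\tau$ in a weakly dense $G_\delta$ set, no choice of regularized plans converges weakly as $\alpha\searrow0$.
\end{theorem}

\begin{proof}
Let $s^*(x,y)\coloneqq|x-y|-(y_1-x_1)$. This is a slack, and on the support of $P$ it vanishes exactly where $x_2=y_2$. Some coupling is concentrated there, so $E(\pi)=\langle s^*,\pi\rangle$. We track the quantity $\omega(\pi)\coloneqq\pi(x_1=-1,\ y_1=1)$, which is weakly continuous on the plans under consideration. If $\tau$ has finite support, the regularized plan is unique by Proposition~\ref{prop:opt}.
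\begin{enumerate}
\item \emph{Finitely many heights.} Let $\tau$ be uniform on $k$ points $z_1,\dots,z_k\in[0,1)$. The density $k\one_{x_2=y_2}$ belongs to $\cR$ and satisfies \eqref{eq:center}, so it equals $\bar\rho$. By Theorem~\ref{thm:main}, $\omega\to\frac14$ as $\alpha\searrow0$.

\item \emph{Doubled heights.} Let $\tau_\delta$ be uniform on the $2k$ points $z_i,z_i+\delta$, and choose $\alpha=\alpha(\delta)$ so that $\lambda=k\delta^2/2$. We claim that, as $\delta\to0$, $\omega$ tends to a number $\omega^*\ne\frac14$ that does not depend on $k$ or the $z_i$.

The measure $P$ is uniform on $16k^2$ pairs. We call the $16$ pairs with $x_2,y_2\in\{z_i,z_i+\delta\}$ the $i$-th block. Let $\rho$, $I$ and $s$ be as in Proposition~\ref{prop:opt}. We have $\rho\le4k$, and $\lambda\rho^{\alpha-1}$ is bounded by \eqref{eq:VI} with $\pi=P$. Since $\alpha\ln\lambda\to0$, it follows that $\rho^\alpha\to1$ at every pair and $I\to1$. The excess cost is at most $\lambda$, so the mass outside the blocks tends to $0$. The plan with density $k$ on the blocks has excess cost at most $\delta^2/2\le\lambda$. Inserting it into \eqref{eq:VI} shows that $\rho$ stays bounded away from $0$ on the blocks.

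Let $r$ be a cluster point of $\rho/k$ on one block. It is a positive $4\times4$ matrix whose rows and columns have mean $1$. Along the corresponding subsequence,
\[
\frac{ks}\lambda\to\frac1r,\qquad\frac{ks^*}\lambda\to w\coloneqq\frac{\one_{x_2\ne y_2}}{y_1-x_1}.
\]
Since $s-s^*$ has the form $a\oplus b$, so does $1/r-w$. Thus $r$ is the unique minimizer of the strictly convex function $\sum(wr-\ln r)$ among positive matrices with these row and column means. This problem does not depend on $k$ or on the block. Hence $\omega$ converges to a universal number $\omega^*$.

By uniqueness, $r$ is invariant under exchanging the two heights in $x$ and $y$ simultaneously. Averaging $a$ and $b$ over this exchange, we find that $1/r-w=h(x_1,y_1)>0$, where
\begin{equation}\label{eq:additive}
h(-1,1)+h(0,2)=h(-1,2)+h(0,1).
\end{equation}
With $D\coloneqq y_1-x_1$, the limiting mass sent from $x_1$ to $y_1$ is $\frac18\big(\frac1h+\frac1{h+1/D}\big)$. If $\omega^*=\frac14$, the marginal constraints make all four masses equal to $\frac14$. Then $2h=1+(\sqrt{D^2+1}-1)/D$, and \eqref{eq:additive} becomes
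\[
\sqrt5-1=\tfrac13(\sqrt{10}-1)+\sqrt2-1.
\]
The left side is larger than $1.2$ and the right side is smaller. So $\omega^*\ne\frac14$.

\item \emph{Stability.} Fix $\alpha$, let $\tau$ have finite support, and let $\tau^j\to\tau$ weakly. We claim that any regularized plans for $\tau^j$ converge weakly to the regularized plan $\hat\pi$ for $\tau$. We use the shadow construction of~\cite{EN22}. An optimal coupling of $\tau$ and $\tau^j$ defines a Markov kernel, which we apply independently to $x_2$ and $y_2$. This maps the product measure for $\tau$ to the one for $\tau^j$. It maps $\hat\pi$ to a coupling of the new marginals with cost $\langle c,\hat\pi\rangle+o(1)$, and it does not increase the divergence. The upper limit of the regularized values is therefore at most the value for $\tau$. By joint lower semicontinuity, every cluster point is a regularized plan for $\tau$, and so equals $\hat\pi$.

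\item \emph{Category.} Let $\omega_0\in\{\frac14,\omega^*\}$ and $j\in\mathbb N$. Consider the set of $\tau$ for which there is an $\alpha<1/j$ such that all regularized plans satisfy $|\omega-\omega_0|<\frac13|\omega^*-\frac14|$. Let $V(\omega_0,j)$ be its interior. By the previous steps, $V(\frac14,j)$ contains every uniform measure $\tau$ on a finite subset of $[0,1)$, and $V(\omega^*,j)$ contains the associated $\tau_\delta$ for all small $\delta$. So these countably many open sets are dense in the compact metrizable space $\cP([0,1])$. By Baire's theorem, their intersection is dense. For $\tau$ in this intersection, $\omega$ has no limit as $\alpha\searrow0$.\qedhere
\end{enumerate}
\end{proof}

Embedding the plane in $\R^d$ and combining Theorems~\ref{thm:line} and~\ref{thm:plane}, we obtain the following dichotomy.

\begin{corollary}[Convergence of plans for the Euclidean distance]
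Fix $\eps>0$ and let $c(x,y)=|x-y|$ on $\R^d$. The regularized plans converge weakly as $\alpha\searrow0$ for all marginals with finite first moments if and only if $d=1$.
\end{corollary}

\section{Conclusion}\label{sec:concl}

For small orders, Rényi regularization acts as a logarithmic barrier of weight $\eps\alpha$. Under \eqref{eq:cost} alone, the densities of the regularized plans converge to the analytic center. This determines the limit of the plans when one marginal is purely atomic and for the distance cost on the line, whereas in the plane the limit may fail to exist. Strict complementarity is not needed for the selection, but its failure can change the coefficient in the rate $\eps\alpha\ln(1/\alpha)$.

Three questions are not settled here. We do not know whether the plans converge for the Euclidean distance and absolutely continuous marginals in dimension $d\ge2$. We have proved convergence of the slacks only under strict complementarity. Finally, for fixed $\alpha$ and $\eps\to0$, the only rate we give is \eqref{eq:universal}, which is sharp in the worst case but need not be sharp for a given cost.

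\appendix
\section{Additional proofs}\label{app}

We prove Lemma~\ref{lem:dual}. Extracting Borel potentials by a Komlós-type argument is a known technique, see for instance~\cite{BSch11}. We use Fan's minimax theorem~\cite{F53} in the following form. If $\mathcal A$ is convex, $\mathcal B$ is convex and compact, and $\Lambda\colon\mathcal A\times\mathcal B\to\R$ is affine in each variable and continuous in the second, then $\sup_{\mathcal A}\min_{\mathcal B}\Lambda=\min_{\mathcal B}\sup_{\mathcal A}\Lambda$.

\begin{proof}
Taking $\pi=P$ shows that $h\in L^1$. Let $\mathcal A$ be the set of bounded admissible pairs, and let $\mathcal B_n\coloneqq\{r\in L^\infty:0\le r\le n\}$ with the weak$^*$ topology. Define
\[
\Lambda(f,g;r)\coloneqq\langle f,\mu\rangle+\langle g,\nu\rangle+\langle(c-h-f\oplus g)r,P\rangle.
\]
Fix $r\in\mathcal B_n$ and let $\sigma_1,\sigma_2$ be the marginals of $rP$. Then
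\[
\Lambda(f,g;r)=\langle f,\mu-\sigma_1\rangle+\langle g,\nu-\sigma_2\rangle+\langle(c-h)r,P\rangle.
\]
If $\sigma_1(A)>\mu(A)$ for some Borel set $A$, the pairs $(-t\one_A,0)$ with $t\to\infty$ show that $\sup_{\mathcal A}\Lambda=\infty$. The same applies to $\sigma_2$. Otherwise, let $\pi'$ be an optimal coupling of $\mu-\sigma_1$ and $\nu-\sigma_2$. Then $\pi\coloneqq\pi'+rP$ belongs to $\Pi$ and satisfies $\rho_\pi\ge r$. Kantorovich duality gives
\[
\sup_{\mathcal A}\Lambda=\langle c,\pi\rangle-\langle hr,P\rangle\ge K.
\]
By the minimax theorem, there are $(f_n,g_n)\in\mathcal A$ with
\[
\langle f_n,\mu\rangle+\langle g_n,\nu\rangle-n\langle(h+f_n\oplus g_n-c)_+,P\rangle\ge K-\tfrac1n.
\]
The first two terms add up to at most $\OT$. Hence $(h+f_n\oplus g_n-c)_+\to0$ in $L^1$.

By \eqref{eq:cost}, $\sup(f_n-u)+\sup(g_n-v)\le0$. After adding a constant to $f_n$ and subtracting it from $g_n$, we may assume that $f_n\le u$ and $g_n\le v$. The nonnegative functions $u-f_n$ and $v-g_n$ are then bounded in $L^1(\mu)$ and $L^1(\nu)$. Apply Komlós' theorem on the disjoint union of $(X,\mu)$ and $(X,\nu)$. Along a subsequence, the Cesàro means of $f_n$ and $g_n$ converge $\mu$-a.e.\ and $\nu$-a.e., respectively.

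Let $f$ and $g$ be the pointwise lower limits of these means. Then $f\le u$, $g\le v$ and $f\oplus g\le c$ everywhere. Fatou's lemma gives $\langle f,\mu\rangle+\langle g,\nu\rangle\ge K$, so both functions are integrable. Convexity of the positive part and Fatou's lemma give $(h+f\oplus g-c)_+=0$ a.e.
\end{proof}

\end{document}
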